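\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ent}{\mathsf S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rd}{\mathrm d}
\allowdisplaybreaks

\title{Polygonal Langevin Algorithms Outrun the Langevin Diffusion:\\
Global optimization of deep networks in width-independent time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global guarantees for Langevin-based optimizers deteriorate exponentially with the number of parameters, unless some form of convexity or a functional inequality is assumed. We show that the element-wise taming of TheoPouLa removes this dependence for a large class of nonconvex problems. The class contains deep residual networks whose blocks are wide two-layer or locally connected networks, with all layers trained on one sample per step. The expected number of iterations needed to come within a given tolerance of the global minimum is bounded independently of the size of the blocks. The Langevin diffusion needs exponential time on a problem of the same class, under every temperature schedule. For losses that are convex in a pooled output, we also give an explicit dimension-free bound for the last iterate. Our structural hypothesis is that the graph of local interactions is hyperfinite. Among graphs of bounded degree, this is necessary for every element-wise algorithm, Adam included.
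\end{abstract}

\section{Introduction}

Consider the problem of minimizing a regularized risk
\[
u(\vartheta)=\E[F(\vartheta,X)]+\cR(\vartheta),
\]
where $F$ is a nonconvex loss whose gradient may grow faster than linearly. Langevin-based algorithms approach it by discretizing the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\rd Z_t=-\nabla u(Z_t)\,\rd t+\sqrt{2\beta^{-1}}\,\rd B_t ,
\end{equation}
whose invariant law $\pi_\beta\propto e^{-\beta u}$ favours global minimizers when $\beta$ is large. Lim and Sabanis \cite{LS} introduced the polygonal unadjusted Langevin algorithms and their main example, TheoPouLa, which tames and boosts each coordinate of the stochastic gradient separately. They attribute much of its performance on large networks to the fact that the taming is element-wise.

Their convergence theorem does not reflect this. It treats taming as an error in the approximation of \eqref{eq:sde}, and its constants are of order $e^{\mathrm{poly}(d)}$ in the dimension $d$. Two questions remain. For which nonconvex problems does TheoPouLa find a global minimizer at a cost in iterations that does not grow with $d$? And can it do better than the diffusion that it discretizes?

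We answer both by distinguishing two kinds of parameters. A \emph{local} parameter, such as a weight of one neuron in a wide layer, enters a bounded number of terms of the model. A \emph{shared} parameter, such as a convolution filter or a bias of the residual stream, may enter all of them. The Gaussian noise optimizes small groups of local parameters in parallel, long before the algorithm mixes. A shared parameter has a gradient of order $d$, which confines it for a time $e^{cd}$ under \eqref{eq:sde}. Element-wise taming cuts this gradient down to order one without slowing the local parameters. The shared parameters then fluctuate at a scale independent of $d$, and we show that these fluctuations can lead the entire network to a global minimizer.

\subsection{Related work: Langevin-based algorithms and wide networks}

Non-asymptotic global guarantees for stochastic gradient Langevin dynamics (SGLD) go back to \cite{RRT}. Tamed variants were developed in \cite{BDMS,LLRS,LS,LMS}, and a coordinate-wise taming already appears in \cite{BDMS}. For two-layer networks, the risk is a convex function of the distribution of the neurons. This yields global convergence of noisy gradient descent at rates independent of the width \cite{MMN,Chi,NWS,SWN}. Composing wide blocks destroys that convexity. The global results for mean-field residual networks that we know of assume that the dynamics converges \cite{LMLLY,DCLW}, that the initial risk is small \cite{BPV}, or that the regularization is strong \cite{JSS}.

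Our proofs use several existing ideas. Entropy production per site was used by Holley \cite{Hol} to study lattice systems at all temperatures. Slowly mixing chains quickly reach laws of small Fisher information \cite{BCESZ}, and such laws can solve optimization problems for local reasons \cite{LMRRW}. Approximation by deleting small separators is due to Lipton and Tarjan \cite{LT}; see \cite{MR} for its use in local search. We differentiate the free energy along an interpolation, as in \cite{VW}. The shared parameters play a role similar to that of a common noise in McKean--Vlasov equations \cite{DTM}. Decoupling layers by targets for the hidden states is the idea behind auxiliary coordinates \cite{CW}. Finally, Hutchcroft, Rospuskova and Tamuz \cite{HRT} proved that agents on a network can coordinate locally, for instance by logit dynamics, exactly when the network is hyperfinite. Our necessity result is an adaptation of theirs.

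\subsection{Our contributions}
\begin{itemize}
\item For deep compositions of wide blocks, TheoPouLa reaches an approximate global minimizer in an expected number of iterations independent of $d$ (Theorem~\ref{thm:deep}). No convexity, functional inequality or warm start is assumed.
\item If the loss is convex in a pooled output, the last iterate satisfies an explicit dimension-free bound (Theorem~\ref{thm:last}). This covers sums of nonconvex local terms of any strength.
\item On a problem covered by Theorem~\ref{thm:deep}, the Langevin SDE needs time $e^{cd}$ under every temperature schedule (Theorem~\ref{thm:sde}). Taming therefore gives an exponential gain in the dimension.
\item The hypothesis on the interaction graph cannot be weakened, for TheoPouLa or for any other element-wise algorithm (Theorem~\ref{thm:nec}).
\end{itemize}

\section{TheoPouLa with Local and Shared Parameters}

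\subsection{Preliminaries and Assumptions}

Fix $r\ge0$, $\eta\in(0,1)$, $L\ge1$ and an integer $\Delta\ge1$, and put $p=16r+20$. For a vector $v$ of any length, let
\[
\cR(v)=\frac{\eta}{2r+2}\sum_i|v_i|^{2r+2}.
\]
The parameter is $\vartheta=(z,\theta)\in\R^k\times\R^d$, where $z$ is shared and $\theta$ is local. We write $u^*=\min u$. Our objectives are of order $d$, and the risk in its usual normalization is $u/d$; see Section~\ref{sec:ex}. For a random vector $v\in\R^d$ we put $\|v\|_j=(d^{-1}\sum_i\E|v_i|^j)^{1/j}$.

Let $\Gamma$ be a graph on $\{1,\dots,d\}$ with degrees at most $\Delta$. We write $N[i]$ for the set formed by $i$ and its neighbours, and
\[
t_i(\theta)=1\vee\max_{j\in N[i]}|\theta_j| .
\]
Let $(S_a)_{a\in\mathcal A}$ be nonempty cliques of $\Gamma$ such that each vertex lies in at most $\Delta+1$ of them. A function with index $a$ depends on $\theta$ only through $\theta_{S_a}$.

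A \emph{$(\gamma,s)$-decomposition} of $\Gamma$ is a set of at most $\gamma d$ vertices whose deletion leaves components with at most $s$ vertices each. A family of graphs is \emph{hyperfinite} if for every $\gamma\in(0,1)$ there is an $s$ such that all its members have a $(\gamma,s)$-decomposition. Examples are disjoint unions of bounded cliques, subgraphs of finite-range lattices, and planar graphs \cite{LT}.

Our main model has $K\ge0$ blocks which communicate through hidden states in $\R^q$. The shared parameter $z$ consists of vectors $c_0,\dots,c_K\in\R^q$ and matrices $A_l,B_l\in\R^{q\times q}$, $1\le l\le K$. Set
\begin{equation}\label{eq:net}
m_l(\theta,h,x)=\frac1d\sum_a g_{l,a}(\theta,h,x),\qquad h_0=c_0,\qquad
h_l=A_lh_{l-1}+B_l\,m_l(\theta,h_{l-1},x)+c_l .
\end{equation}
All functions below are measurable in the data variable $x$, and all bounds are uniform in $x$.

\begin{assumption}[Deep model]\label{as:deep}
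The loss is
\[
F(z,\theta,x)=d\,\ell(h_K,x)+\sum_a f_a(\theta,h_0,x)+\frac{\eta d}2|z|^2,\qquad \ell\ge0,\quad f_a\ge0 ,
\]
where $\ell=0$ if $K=0$. The functions $f_a$ and $g_{l,a}$ are $C^2$ in $(\theta,h)$, and their derivatives of orders $0,1,2$ are bounded by $L(1+|h|)^L(1\vee|\theta_{S_a}|_\infty)^{2r}$. The function $\ell$ is $C^2$ in $h$, and its derivatives of orders $0,1,2$ are bounded by $L(1+|h|)^L$. If $K\ge1$, there is a measurable $y(x)$ with $|y(x)|\le L$ and $|\nabla\ell(y(x),x)|\ge1/L$.
\end{assumption}

The last condition only excludes losses that are flat. In particular, $\ell$ need not be convex. The second model has no shared parameters.

\begin{assumption}[Convex pooling]\label{as:pool}
Here $k=0$ and
\[
F(\theta,x)=d\,\Lambda(m(\theta,x),x),\qquad m(\theta,x)=\frac1d\sum_a g_a(\theta,x).
\]
The vector-valued functions $g_a$ are $C^2$ in $\theta$, and their derivatives of orders $0,1,2$ are bounded by $L(1\vee|\theta_{S_a}|_\infty)^{2r}$. The function $\Lambda(\cdot,x)$ is convex and $C^2$, with $|\Lambda(0,x)|$, $|\nabla\Lambda|$ and $\|\nabla^2\Lambda\|$ at most $L$.
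\end{assumption}

Taking $\Lambda(y,x)=y$ gives an arbitrary sum of local nonconvex terms.

\subsection{The algorithm}

For $\lambda\in(0,1]$ and $\varepsilon>0$, let
\[
\varphi_\lambda(v)=\frac{v}{1+\sqrt\lambda|v|}\Big(1+\frac{\sqrt\lambda}{\varepsilon+|v|}\Big),\qquad
\psi_\lambda(v)=\frac{\eta\, v|v|^{2r}}{1+\sqrt\lambda|v|^{2r}},\qquad v\in\R .
\]
Both functions act on vectors element-wise. With $G=\nabla_\vartheta F$, TheoPouLa is the recursion
\begin{equation}\label{eq:alg}
\vartheta_{n+1}=\vartheta_n-\lambda H_\lambda(\vartheta_n,X_{n+1})+\sqrt{2\lambda\beta^{-1}}\,\xi_{n+1},\qquad
H_\lambda(\vartheta,x)=\varphi_\lambda(G(\vartheta,x))+\psi_\lambda(\vartheta).
\end{equation}
The $X_n$ are copies of $X$, the $\xi_n$ are standard Gaussian vectors, and these variables and $\vartheta_0$ are all independent. We always take $\beta\ge2$.

For $r=0$ this is exactly the algorithm of \cite{LS}. For $r>0$ we penalize the coordinates separately, whereas \cite{LS} penalizes the Euclidean norm. This keeps $\cR$ on the same scale as $F$. The algorithm uses one learning rate and one temperature. It knows neither $\Gamma$ nor which coordinates are shared.

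We use only the following elementary properties, so no constant depends on $\varepsilon$. With $\mu(v)=\min\{(1\vee|v|)^{2r},\lambda^{-1/2}\}\ge1$,
\begin{gather}
|\varphi_\lambda(v)|\le\min\{|v|,\lambda^{-1/2}\}+\sqrt\lambda,\qquad
\tfrac\eta2|v|\mu(v)\mathbf 1_{\{|v|\ge1\}}\le|\psi_\lambda(v)|\le|v|\mu(v),\label{eq:tame}\\
|\varphi_\lambda(v)-v|\le\sqrt\lambda(1+v^2),\qquad
\big|\psi_\lambda(v)-\eta v|v|^{2r}\big|\le\sqrt\lambda|v|^{4r+1}.\label{eq:cons}
\end{gather}

\subsection{Convergence Analysis}

Put
\[
\tau_\delta=\inf\{n\ge0:\ u(\vartheta_n)\le u^*+\delta d\},\qquad
V(z,\theta)=\sum_j|z_j|^p+\frac1d\sum_i|\theta_i|^p ,
\]
and suppose that $M=2+\E V(\vartheta_0)$ is finite.

\begin{theorem}\label{thm:deep}
Let $\mathfrak G$ be a hyperfinite family of graphs with degrees at most $\Delta$, and let $\delta\in(0,1)$. There are $\beta$, $\lambda$ and $N$, depending only on $(\delta,\mathfrak G,\Delta,K,q,L,r,\eta)$, with the following property. For every $\Gamma\in\mathfrak G$, of any size $d$, and every loss satisfying Assumption~\ref{as:deep},
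\[
\E[\tau_\delta]\le M+N,\qquad\text{and}\qquad
\PP\big(u(\vartheta_n)\le u^*+\delta d\big)\ge\frac1N\quad\text{for all }n\ge N\log M .
\]
\end{theorem}

Any sufficiently large $\beta$, and then any sufficiently small $\lambda$, may be used. The next result is both the main tool for Theorem~\ref{thm:deep} and a stronger conclusion for the second model.

\begin{theorem}\label{thm:last}
There are $C,\lambda_{\max}>0$, depending only on $(\Delta,L,r,\eta)$, with the following property. Let Assumption~\ref{as:pool} hold and let $\Gamma$ have a $(\gamma,s)$-decomposition, with $\gamma\in(0,1)$. Let $\lambda\le\lambda_{\max}$, and put $\kappa=e^{C\beta s/\gamma}$ and $n_0=\lceil C\lambda^{-1}\log(\beta M)\rceil$. Then, for all $n\ge n_0$,
\begin{equation}\label{eq:main}
\frac{\E[u(\theta_n)]-u^*}{d}\le C\Big(\gamma+\frac{\log\beta}\beta+\kappa\sqrt\lambda+e^{-\lambda(n-n_0)/(2\kappa)}\log\frac e\lambda\Big).
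\end{equation}
The same bound holds if $G$ is replaced in \eqref{eq:alg} by any measurable $\widetilde G$ with
\begin{equation}\label{eq:inexact}
|\widetilde G_i(\theta,x)-G_i(\theta,x)|\le\sqrt\lambda\,t_i(\theta)^{2r}\qquad\text{for all }i,\theta,x .
\end{equation}
\end{theorem}

On a hyperfinite family, the right-hand side of \eqref{eq:main} is made small by choosing $\gamma$, $\beta$, $\lambda$ and $n$, in this order. None of these choices involves $d$.

Theorem~\ref{thm:deep} cannot be obtained by comparison with the diffusion, because the diffusion does not satisfy it.

\begin{theorem}\label{thm:sde}
For each $d$ there is a loss satisfying Assumption~\ref{as:deep}, with $\Gamma$ edgeless, $K=r=0$, $q=1$ and an absolute constant $L$, for which the following holds. Let $\beta(t)>0$ be any deterministic schedule such that $1/\beta$ is locally integrable. Let $Z$ solve \eqref{eq:sde} with this schedule and $Z_0=0$. Then
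\[
\PP\big(u(Z_t)\le u^*+d\big)\le C(1+t)e^{-cd}\qquad\text{for all }t\ge0,
\]
where $C,c>0$ depend only on $\eta$.
\end{theorem}

The schedule may depend on $d$ and need not be monotone. By a union bound, selecting the best of $e^{cd/3}$ prescribed checkpoints before time $e^{cd/3}$ does not help.

For the last result, call an algorithm \emph{element-wise} if the $i$-th coordinate of $\theta_n$ is a measurable function of $i$, $n$, a random seed and $\partial_iF(\theta_0),\dots,\partial_iF(\theta_{n-1})$. The function and the law of the seed may depend on $\Gamma$, but not otherwise on the loss. SGD, SGLD, Adam, RMSProp and TheoPouLa are element-wise, with any schedules for their hyperparameters.

\begin{theorem}\label{thm:nec}
Let $\mathfrak G$ be a family of graphs with degrees at most $\Delta$ which is not hyperfinite. Then there is $\delta>0$ such that, for every $N$, some $\Gamma\in\mathfrak G$ has the following property. For every element-wise algorithm there is a loss with $\PP(\tau_\delta\le N)<1/2$. This loss does not depend on $x$, and it satisfies both Assumption~\ref{as:deep} (with $K=q=0$) and Assumption~\ref{as:pool}, with an absolute constant $L$.
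\end{theorem}

Thus TheoPouLa is dimension-free on a family of bounded degree if and only if the family is hyperfinite, and no element-wise algorithm is dimension-free on any other such family.

\begin{remark}
The constants are large. On a $D$-dimensional grid one may take $s=O(\gamma^{-D})$, and \eqref{eq:main} gives accuracy $\delta$ after $\exp(O(\delta^{-D-2}\log(1/\delta)))$ iterations. The value of $N$ produced by the proof of Theorem~\ref{thm:deep} is at least one exponential larger. The content of these theorems is the absence of $d$. They are not practical running times.
\end{remark}

\section{Comparison with Other Langevin-based Algorithms}

The bounds of \cite{RRT,LLRS,LS} pass through the convergence of \eqref{eq:sde} to $\pi_\beta$ and are exponential in $d$. They apply to objectives without any sparsity. Theorem~\ref{thm:sde} shows that this route remains exponential on our class, however the contraction estimate is improved.

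The recent bounds of \cite{LMS}, which include a coordinate-wise scheme, are polynomial in $d$ when $\nabla u$ is strongly monotone between points farther apart than a fixed radius. Already for $d$ uncoupled double wells, this radius is at least of order $\sqrt d$.

The works \cite{CCNW,LZ} obtain nearly or fully dimension-free step sizes for sampling low-dimensional marginals of sparse potentials. They assume strong convexity or a log-Sobolev inequality. Our conclusion concerns the risk rather than the marginals, and it allows a log-Sobolev constant that diverges with $d$.

When $\Gamma$ is a disjoint union of identical cliques, Theorem~\ref{thm:last} is a result of the type known for mean-field Langevin dynamics \cite{SWN}. In general the units of our models are not exchangeable, and they interact strongly through common parameters. Theorem~\ref{thm:deep} also gives up convexity in the pooled output.

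Finally, the form of the taming matters. Suppose that the drift moves the iterate by at most $1$ in Euclidean norm per step, as in the norm-tamed algorithm of \cite{BDMS}. Take $u=\eta|\theta|^2/2$ and $\theta_0=(1,\dots,1)$. The sum of $\theta_0$ and the accumulated noise has at least $d/4$ coordinates of size at least $1$, except with probability $e^{-d/8}$. Hence $|\theta_n|\ge\sqrt d/2-n$, and order $\sqrt d$ iterations are needed even for this problem.

\section{Examples}\label{sec:ex}

Let the data be bounded, and let the activation $\sigma$ be bounded with two bounded continuous derivatives.

\paragraph{Deep residual networks.}
For an input $x_{\rm in}$, consider $K$ blocks of width $w$,
\[
h_l=A_lh_{l-1}+B_l\,\frac1w\sum_{j=1}^w a_{lj}\,\sigma\big(\ip{v_{lj}}{h_{l-1}}+\ip{v'_{lj}}{x_{\rm in}}+b_{lj}\big)+c_l ,
\]
with the square, logistic or cross-entropy loss. The input may be omitted from all blocks but the first. The local parameters are the $(a_{lj},v_{lj},v'_{lj},b_{lj})$. The ratio $d/w$ is constant, and $\Gamma$ has one clique per neuron. Assumption~\ref{as:deep} holds for $r\ge3/2$, and $u/d$ is the expected loss plus penalties of order $\eta$. By Theorem~\ref{thm:deep}, TheoPouLa comes within $\delta$ of its global minimum in a time independent of $w$.

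\paragraph{Locally connected networks.}
Let the input be an image on a grid. Consider a network of fixed depth, kernel size and number of channels, with separate weights at each position. Join two weights if they influence a common output position. These graphs have finite range, so they form a hyperfinite family. The growth conditions hold when $r$ is at least the depth. Average pooling followed by the logistic loss satisfies Assumption~\ref{as:pool}, and so does a sum of pixel-wise logistic losses. The last iterate therefore converges globally at a rate independent of the image size. Such networks may also serve as the blocks in \eqref{eq:net}, with shared filters supplied as components of the hidden state.

\section{Overview of the Proofs}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $(\Delta,L,r,\eta)$, and also on $(K,q)$ under Assumption~\ref{as:deep}. The lemmas are proved in Appendix~\ref{app:lem}.

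\subsection{Auxiliary processes}\label{sec:aux}

Let Assumption~\ref{as:pool} hold, and let $H_\lambda$ be built from some $\widetilde G$ satisfying \eqref{eq:inexact}. With $C_1=(\Delta+1)L^2+2$, we have
\begin{equation}\label{eq:growth}
|G_i|,\ |\widetilde G_i|\le C_1t_i^{2r},\qquad |\varphi_\lambda(\widetilde G_i)|\le C_1\mu(t_i).
\end{equation}
Put $R=4C_1(\Delta+1)/\eta$, and define
\[
\omega(v)=(|v|-R)_+,\qquad W(\theta)=\frac1d\sum_i\omega(\theta_i)^p .
\]
For a law $\nu$ with density $\rho$, let $\Ent(\nu)=-\int\rho\log\rho$ and $J(\nu)=\int|\nabla\log\rho|^2\rd\nu$. The free energy and its dissipation are
\[
\cF(\nu)=\nu(u)-u^*-\beta^{-1}\Ent(\nu),\qquad
\cI(\nu)=\int|\nabla u+\beta^{-1}\nabla\log\rho|^2\,\rd\nu .
\]

One data sample acts on all $d$ coordinates at once. When $\lambda d$ is large, its effect is not masked by the Gaussian noise. We therefore condition on $\cG=\sigma(X_1,X_2,\dots)$ and treat the gradient noise as a diffeomorphism that preserves volume on average to first order.

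Let $\varrho=\lambda^{-1/(16r+16)}$. Let $T$ be a smooth odd function with $T(v)=v$ on $[-\varrho,\varrho]$, $0\le T'\le1$ and $|T|\le2\varrho$, acting element-wise. With $\bar G(\theta)=\E[G(\theta,X)]$, put
\[
D(\theta,x)=G(T\theta,x)-\bar G(T\theta),\qquad \widehat H=H_\lambda(\theta_n,X_{n+1})-D(\theta_n,X_{n+1}).
\]
For fixed $n$ and $0\le t\le\lambda$, define
\[
\Theta_t=\theta_n-\lambda D(\theta_n,X_{n+1})-t\widehat H+\sqrt{2t\beta^{-1}}\,\xi_{n+1},\qquad
\nu_t=\mathcal L(\Theta_t\mid\cG).
\]
Then $\Theta_\lambda=\theta_{n+1}$. We track the quantity $\Phi_n=\E[\cF(\mathcal L(\theta_n\mid\cG))]$.

\subsection{Primary estimates}

The first three lemmas are stated in the setting of Section~\ref{sec:aux}, with $\lambda\le\lambda_{\max}$.

\begin{lemma}\label{lem:mom}
For all $n\ge0$, $\ \E W(\theta_n)\le e^{-c\lambda n}\,\E W(\theta_0)+C(\sqrt\lambda+\beta^{-1})$.
\end{lemma}

The next inequality replaces a log-Sobolev inequality for $\pi_\beta$. Its constant does not depend on $d$, at the price of a defect that is a small multiple of $d$.

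\begin{lemma}\label{lem:lsi}
Let $\Gamma$ have a $(\gamma,s)$-decomposition. If $\nu$ has a smooth positive density, a finite $p$-th moment and $J(\nu)<\infty$, then
\[
\cF(\nu)\le e^{C\beta s/\gamma}\,\cI(\nu)+Cd\Big(\gamma+\frac{\log\beta}\beta+\nu(W)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:step}
Let $n\ge n_0$. Then:
\begin{enumerate}
\item[(i)] $\E W(\Theta_t)\le C(\sqrt\lambda+\beta^{-1})$ and $\E|\widehat H-\nabla u(\Theta_t)|^2\le Cd\sqrt\lambda$ for $0\le t\le\lambda$.
\item[(ii)] $\E\cF(\nu_0)\le\Phi_n+Cd\lambda^{3/2}$.
\item[(iii)] Almost surely, $t\mapsto\cF(\nu_t)$ is locally absolutely continuous on $(0,\lambda]$, it satisfies $\limsup_{t\downarrow0}\cF(\nu_t)\le\cF(\nu_0)$, and for almost every $t$,
\[
\frac{\rd}{\rd t}\cF(\nu_t)\le-\frac12\cI(\nu_t)+\frac12\E\big[|\widehat H-\nabla u(\Theta_t)|^2\,\big|\,\cG\big].
\]
\end{enumerate}
\end{lemma}

The last lemma links the two models. For suitable values of the shared parameters, backpropagation through the deep model returns exactly the gradient of a convexly pooled loss, and minimizing that loss solves the original problem.

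\begin{lemma}\label{lem:sur}
Let Assumption~\ref{as:deep} hold and let $\delta\in(0,1)$. Then $u$ has a minimizer $(z^*,\theta^*)$, and $|z^*|\le C$. There are a measurable map $\zeta(\theta,x)\in\R^k$ and a loss $F^\circ(\theta,x)$ with the properties below. The loss $F^\circ$ satisfies Assumption~\ref{as:pool} on the same graph, with $L$ replaced by $C/\delta$. We write $u^\circ=\E[F^\circ(\cdot,X)]+\cR$.
\begin{enumerate}
\item[(i)] If $u^\circ(\theta)\le\min u^\circ+\delta d/4$, then $u(z^*,\theta)\le u^*+\delta d/2$.
\item[(ii)] $(\nabla_\theta F)(\zeta(\theta,x),\theta,x)=\nabla F^\circ(\theta,x)$ for all $\theta$ and $x$.
\item[(iii)] For every $V_2>0$ there is $C'$, depending only on $V_2$ and $(\Delta,K,q,L,r,\eta)$, such that the following holds. If $V(0,\theta)\le V_2$ and $|v|_\infty\le1$, then $|\zeta(\theta,x)|\le C'$ and
\begin{gather*}
\big|(\partial_{\theta_i}F)(\zeta(\theta,x)+v,\theta,x)-\partial_iF^\circ(\theta,x)\big|\le C'|v|_\infty\,t_i(\theta)^{2r},\\
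|u(z^*+v,\theta)-u(z^*,\theta)|\le C'|v|_\infty\,d .
\end{gather*}
\end{enumerate}
\end{lemma}

The objects $F^\circ$ and $\zeta$ depend on the unknown minimizer. They are used only in the proof.

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:last}}]
Let $n\ge n_0$. For $t>0$ the law $\nu_t$ is a Gaussian convolution, so Lemma~\ref{lem:lsi} applies to it. Insert that lemma in Lemma~\ref{lem:step}(iii) and apply Gronwall's inequality. Almost surely,
\[
\cF(\nu_\lambda)\le e^{-\lambda/(2\kappa)}\cF(\nu_0)+\int_0^\lambda\Big[\frac{Cd}\kappa\Big(\gamma+\frac{\log\beta}\beta+\nu_t(W)\Big)+\E\big[|\widehat H-\nabla u(\Theta_t)|^2\,\big|\,\cG\big]\Big]\rd t .
\]
Taking expectations and using parts (i) and (ii) of Lemma~\ref{lem:step}, we get
\[
\Phi_{n+1}\le e^{-\lambda/(2\kappa)}\Phi_n+\frac{Cd\lambda}\kappa\Big(\gamma+\frac{\log\beta}\beta+\kappa\sqrt\lambda\Big).
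\]
Since $1-e^{-\lambda/(2\kappa)}\ge\lambda/(4\kappa)$, iteration gives
\[
\Phi_n\le e^{-\lambda(n-n_0)/(2\kappa)}\Phi_{n_0}+Cd\Big(\gamma+\frac{\log\beta}\beta+\kappa\sqrt\lambda\Big).
\]
Lemma~\ref{lem:mom} gives $\|\theta_n\|_p\le C$ for $n\ge n_0$. Also $u^*\ge-Cd$, because $\cR$ dominates $F$. By (F1) in Appendix~\ref{app:aux}, the conditional entropy of $\theta_{n_0}$ is at least $\frac d2\log(\lambda/\beta)$. Hence $\Phi_{n_0}\le Cd\log(e/\lambda)$. By (F1) again, the expected conditional entropy of $\theta_n$ is at most $Cd$. Hence $\E u(\theta_n)-u^*\le\Phi_n+Cd/\beta$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:deep}}]
Take $F^\circ$ and $\zeta$ from Lemma~\ref{lem:sur}. Choose $\gamma$, $s$, $\beta$ and $\lambda$, in this order, so that Theorem~\ref{thm:last} applies to $F^\circ$ and the first three terms of \eqref{eq:main} contribute at most $\delta/16$. These numbers, and all constants chosen below, depend only on the quantities listed in the theorem.

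\emph{Step 1: recurrence.} Let $\alpha=\eta\lambda/2$. By \eqref{eq:tame}, one step maps any coordinate $v$ to a value $v'$ with
\[
|v'|\le(1-\alpha)|v|+3+|\xi|,
\]
where $\xi$ is the corresponding standard Gaussian variable. This holds whatever the gradient is. By convexity, $|v'|^p\le(1-\alpha)|v|^p+\alpha^{1-p}(3+|\xi|)^p$. Therefore
\begin{equation}\label{eq:drift}
\E[V(\vartheta_{n+1})\mid\vartheta_n]\le(1-\alpha)V(\vartheta_n)+b,\qquad b=(k+1)\alpha^{1-p}\,\E(3+|\xi|)^p .
\end{equation}
Let $V_1=2(b+1)/\alpha$ and $\mathcal K=\{V\le V_1\}$. Outside $\mathcal K$ the right-hand side of \eqref{eq:drift} is at most $V(\vartheta_n)-1$. So the expected time to reach $\mathcal K$ from $\vartheta$ is at most $V(\vartheta)$. From a starting point in $\mathcal K$, we have $\E V(\vartheta_n)\le2V_1$ for all $n$.

\emph{Step 2: a steered process.} Fix a starting point in $\mathcal K$. Choose $n_1$ so that the bound \eqref{eq:main} for $F^\circ$, with $M=2+2V_1$, is at most $\delta/8$ at time $n_1-1$. Let $V_2=8n_1V_1$, take $C'\ge1$ from Lemma~\ref{lem:sur}(iii), and put $\epsilon_0=\min\{\sqrt\lambda,\delta/2\}/C'$. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]^k$, and independent of the data and the noise.

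Define a law $\QQ$ on trajectories as follows. The local parameters follow \eqref{eq:alg}, while
\[
z_j=\zeta(\theta_j,X_{j+1})+\epsilon_0U_j\quad(1\le j<n_1),\qquad z_{n_1}=z^*+\epsilon_0U_{n_1}.
\]
Define also
\[
\widetilde G(\theta,(x,U))=
\begin{cases}
(\nabla_\theta F)(\zeta(\theta,x)+\epsilon_0U,\theta,x)&\text{if }V(0,\theta)\le V_2,\\
\nabla F^\circ(\theta,x)&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:sur}(iii), $\widetilde G$ satisfies \eqref{eq:inexact} for the loss $F^\circ$. Let $(\tilde\theta_j)_{j\ge1}$ be the algorithm with gradient $\widetilde G$, started at $\theta_1$, driven by the same local noise and by the i.i.d.\ data $(X_{j+1},U_j)$. These data are independent of $\theta_1$.

Theorem~\ref{thm:last} and Markov's inequality show that $u^\circ(\tilde\theta_{n_1})\le\min u^\circ+\delta d/4$ with probability at least $1/2$. The bound of Step 1 gives $\E V(0,\tilde\theta_j)\le2V_1$. So, with probability at least $3/4$, we have $V(0,\tilde\theta_j)\le V_2$ for all $j\le n_1$, and then $\tilde\theta_j=\theta_j$ for all these $j$. Let
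\[
E=\{u(\vartheta_{n_1})\le u^*+\delta d\}\cap\{|z_j|_\infty\le\rho_0\text{ for }0\le j\le n_1\},
\]
where the constant $\rho_0$ is at least $1+\max\{V_1,C',|z^*|\}$. Parts (i) and (iii) of Lemma~\ref{lem:sur} give $\QQ(E)\ge1/4$.

\emph{Step 3: change of measure.} Condition on all the data and on the noise of the local coordinates. These have the same law under $\QQ$ and under the true law $\PP$. Under both laws, the $\theta_j$ are then the same functions of $z_1,\dots,z_{n_1}$. Under $\QQ$, the conditional density of $(z_1,\dots,z_{n_1})$ is at most $(2\epsilon_0)^{-kn_1}$.

Under $\PP$, this density is a product of $kn_1$ Gaussian densities of variance $2\lambda/\beta$. By \eqref{eq:tame}, the mean of each coordinate of $z_j$ has modulus at most $|z_{j-1}|_\infty+2$, although the gradient may be of order $d$. This is the decisive use of the taming. On $E$, each factor is thus at least
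\[
p_0=(4\pi\lambda/\beta)^{-1/2}\exp\big(-\beta(\rho_0+1)^2/\lambda\big).
\]
Hence $\PP(E)\ge p_1:=\frac14(2\epsilon_0p_0)^{kn_1}$, for every starting point in $\mathcal K$ and every $d$.

\emph{Step 4: conclusion.} After the first visit to $\mathcal K$, divide time into cycles. Each cycle consists of $n_1$ steps followed by the wait until the chain is again in $\mathcal K$. Given the past, a cycle has expected length at most $n_1+2V_1$, and it meets $\{u\le u^*+\delta d\}$ with probability at least $p_1$. Therefore $\E\tau_\delta\le M+(n_1+2V_1)/p_1$.

If $n-n_1\ge\alpha^{-1}\log M$, then \eqref{eq:drift} gives $\E V(\vartheta_{n-n_1})\le1+b/\alpha\le V_1/2$. So $\vartheta_{n-n_1}\in\mathcal K$ with probability at least $1/2$, and $\PP(u(\vartheta_n)\le u^*+\delta d)\ge p_1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sde}}]
Let $\chi:\R\to[0,1]$ be smooth and supported in $[\frac12,\frac32]$, with $\chi(1)=1$. Let $\phi:\R\to[-1,1]$ be smooth, odd and supported in $[-2,2]$, with $\phi(1)=1$. Take $f_i=3(1-\chi(z)\phi(\theta_i))$, so that
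\[
u(z,\theta)=3\sum_i\big(1-\chi(z)\phi(\theta_i)\big)+\frac{\eta_d}2z^2+\frac\eta2|\theta|^2,\qquad\eta_d=\eta(d+1).
\]
Evaluating at $(1,\dots,1)$ gives $u^*\le3d/2$. Write $Z_t=(z_t,\theta_t)$ and $m_t=d^{-1}\sum_i\phi(\theta_{t,i})$. Since $u(Z_t)\ge3d(1-|m_t|)$, it suffices to show that $|m_t|<1/6$ outside an event of probability $C(1+t)e^{-cd}$.

Let $Y^0,Y^1,\dots,Y^d$ solve the same SDE with $\chi=0$ and the same Brownian motion. They are independent centred Gaussian processes, and
\begin{equation}\label{eq:duh}
z_t-Y^0_t=3d\int_0^te^{-\eta_d(t-v)}\chi'(z_v)m_v\,\rd v,\qquad
\theta_{t,i}-Y^i_t=3\int_0^te^{-\eta(t-v)}\chi(z_v)\phi'(\theta_{v,i})\,\rd v .
\end{equation}
In particular, $\phi'(\theta_{v,i})\ne0$ implies $|Y^i_v|\le C_0:=2+3\|\phi'\|_\infty/\eta$. Let $\sigma_v^2$ be the variance of $Y^1_v$, and let $\varsigma_v^2\le\sigma_v^2$ be that of $Y^0_v$.

Fix a small $a\in(0,1)$. Call a time $v$ \emph{cold} if $\sigma_v\le\bar\sigma:=2C_0/a$, and \emph{hot} otherwise. Call it \emph{bad} if $|d^{-1}\sum_i\phi(Y^i_v)|>a$, or if it is hot and $|Y^i_v|\le C_0$ for more than $ad$ indices $i\ge1$. By Hoeffding's inequality, each time is bad with probability at most $3e^{-a^2d/2}$.

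For an integer $j\ge0$, let $Q_j$ be the integral of $(Y^0_v)^2$ over the cold times in $[j,j+1]$. If there are such times, let $v_1$ be the last one. Since $(\varsigma^2)'=-2\eta_d\varsigma^2+2/\beta$,
\[
\E Q_j\le\int_j^{v_1}\varsigma_v^2\,\rd v\le\frac1{2\eta_d}\Big(\sigma_j^2+\int_j^{v_1}\frac{2\,\rd v}{\beta(v)}\Big)\le\frac{e^2\sigma_{v_1}^2}{2\eta_d}\le\frac{e^2\bar\sigma^2}{2\eta_d}.
\]
If $\E Q_j>0$, then $Q_j/\E Q_j$ is an average of squares of standard Gaussian variables. Jensen's inequality gives $\E\exp(Q_j/(4\E Q_j))\le\sqrt2$, so $\PP(Q_j>a)$ is exponentially small in $d$.

By Fubini's theorem and Markov's inequality, the following hold outside an event of probability $C(a)(1+t)e^{-c(a)d}$: the time $t$ is not bad; the bad times in $[0,t]$ have measure at most $a/d$; and $Q_j\le a$ for all $j\le t$. We assume these from now on. The remaining constants do not depend on $a$.

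Let $e_v=d^{-1}\sum_i|\theta_{v,i}-Y^i_v|$, and suppose that $e_v\le\sqrt a$ on $[0,t']$ for some $t'\le t$. Then $|m_v|\le C\sqrt a$ at the times $v\le t'$ that are not bad. By \eqref{eq:duh}, $|z_v-Y_v^0|\le C\sqrt a\le1/4$ on $[0,t']$ if $a$ is small. Hence $\chi(z_v)\le16(Y^0_v)^2$, and
\[
\frac1d\sum_i\chi(z_v)|\phi'(\theta_{v,i})|\le C\big((Y^0_v)^2\mathbf 1_{\{v\text{ cold}\}}+a+\mathbf 1_{\{v\text{ bad}\}}\big).
\]
The second identity in \eqref{eq:duh} now gives $e_v\le Ca<\sqrt a$ on $[0,t']$. By continuity, this bound holds on all of $[0,t]$. Thus $|m_t|\le Ca<1/6$ for a suitable $a=a(\eta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nec}}]
We reduce the claim to local coordination and then extract a partition, in the spirit of \cite{HRT}. For $\sigma\in\{\pm1\}^d$, let
\[
F_\sigma(\theta)=\sum_i\frac2{1+\theta_i^2}+\sum_{\{i,j\}\in\Gamma}(\tanh\theta_i-\sigma_i\sigma_j\tanh\theta_j)^2 .
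\]
The even function $2/(1+v^2)+\cR(v)$ is not minimal at $0$. Let $v_0$ be its smallest positive minimizer. Then $v_0\sigma$ minimizes $u=F_\sigma+\cR$.

Put $y_i=\sigma_i\operatorname{sgn}(\theta_i)$, with $\operatorname{sgn}0=1$, and let $D$ be the number of edges with $y_i\ne y_j$. On such an edge, either an endpoint has $|\theta_i|\le v_0/2$, or the edge term is at least $4\tanh^2(v_0/2)$. Hence $D\le C_0(u(\theta)-u^*)$ for a constant $C_0$.

Suppose that the theorem fails. Then for each $\delta$ there is an $N$ such that every $\Gamma\in\mathfrak G$ has an element-wise algorithm with $\PP(\tau_\delta\le N)\ge1/2$ for all $\sigma$. Let $\sigma$ be uniformly random. We can fix a time $n\le N$ and a value of the seed so that, at $\theta=\theta_n$, we have $D\le C_0\delta d$ with probability at least $1/(2N+2)$.

By induction on $n$, the $i$-th coordinate of $\theta_n$ is an even function of the signs within distance $N$ of $i$. So $y_i$ is an odd function of these signs. In particular, the variance of $D$ is at most $C(N,\Delta)d$. Chebyshev's inequality gives $\E D\le2C_0\delta d$ whenever $d\ge d_0(N,\delta)$.

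Expand $y_i=\sum_S\hat y_i(S)\prod_{j\in S}\sigma_j$ and put $P_i(S)=\hat y_i(S)^2$. This is a probability distribution on the nonempty subsets of the ball of radius $N$ about $i$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_S|P_i(S)-P_j(S)|\le4\,\PP(y_i\ne y_j)^{1/2}.
\]
We now use correlated sampling \cite{KT}. Draw an i.i.d.\ sequence of pairs $(S,U)$, where $S$ is a uniform set of vertices and $U$ is independent and uniform on $[0,1]$. Label $i$ by the first $S$ with $U<P_i(S)$. Two vertices receive the same label with probability at least
\[
\frac{\sum_S P_i(S)\wedge P_j(S)}{\sum_S P_i(S)\vee P_j(S)}\ge1-\sum_S|P_i(S)-P_j(S)| .
\]
For some labelling, therefore, at most $4(\Delta d\,\E D)^{1/2}\le C\sqrt\delta\,d$ edges join different labels. Delete one endpoint of each such edge. Every remaining component has a single label $S$, and it lies within distance $N$ of any point of $S$. Thus every $\Gamma\in\mathfrak G$ has a $(C\sqrt\delta,\max\{d_0,(\Delta+1)^N\})$-decomposition. Since $\delta$ was arbitrary, $\mathfrak G$ is hyperfinite, a contradiction.
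\end{proof}

\section{Conclusion and Discussion}

Element-wise taming was introduced to stabilize a discretization of the Langevin diffusion. We have shown that it also changes the complexity of global optimization. For deep compositions of hyperfinite blocks, TheoPouLa needs a number of iterations independent of the size of the blocks, while the diffusion can need exponential time under every temperature schedule.

Several limitations remain. The depth and the dimension of the hidden states are fixed, the data are bounded, and the activations are smooth. With shared parameters, the guarantee concerns the best iterate, and a prescribed late iterate succeeds only with a small probability, although one that does not depend on $d$. The proof relies on rare fluctuations, and it neither uses nor explains the boosting function. It would be valuable to find a taming function under which the last iterate converges globally for the deep model.

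\appendix

\section{Auxiliary Results}\label{app:aux}

We use three standard facts. In (F1) and (F2), all laws are on $\R^d$ and have finite second moments.

\begin{enumerate}
\item[(F1)] One has
\[
\frac d2\log\frac{2\pi ed}{J(\nu)}\le\Ent(\nu)\le\frac d2\log(2\pi)+\frac12\nu(|\theta|^2).
\]
If $\nu=\mathcal L(Y+\sigma\xi)$, with $\xi$ standard Gaussian and independent of $Y$, then $J(\nu)\le d/\sigma^2$ and $\Ent(\nu)\ge\max\{\Ent(\mathcal L(Y)),\frac d2\log(2\pi e\sigma^2)\}$. See \cite{DCT}.

\item[(F2)] One has $\Ent(\nu')-\Ent(\nu)\le J(\nu)^{1/2}W_2(\nu,\nu')$, where $W_2$ is the Wasserstein distance. Suppose that $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0$ along a weakly continuous curve of probability densities, on an interval where $J(\rho_t)$ and $\int|v_t|^2\rho_t$ are bounded. Then $\Ent(\rho_t)$ is absolutely continuous there, with derivative $-\int\ip{\nabla\log\rho_t}{v_t}\rho_t$ almost everywhere. See \cite[Sections 8.3, 10.1 and 10.4]{AGS}.

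\item[(F3)] If $\pi\propto e^{-f}$ on a cube $[-2R,2R]^j$ and $\nu$ has a smooth positive density there, then
\[
\mathrm{KL}(\nu|\pi)\le CR^2e^{\sup f-\inf f}\int\Big|\nabla\log\frac{\rd\nu}{\rd\pi}\Big|^2\rd\nu ,
\]
with an absolute constant $C$. This follows from the log-Sobolev inequality on an interval, tensorization and the Holley--Stroock perturbation lemma. See \cite[Chapter 5]{BGL}.
\end{enumerate}

Each vertex lies in at most $\Delta+1$ sets $N[i]$. Hence, for every nonnegative nondecreasing function $f$,
\begin{equation}\label{eq:max}
\sum_if(t_i(\theta))\le(\Delta+1)\sum_if(1\vee|\theta_i|).
\end{equation}
Under Assumption~\ref{as:pool}, $G_i=\ip{\nabla\Lambda(m,x)}{\sum_{a:\,i\in S_a}\partial_ig_a}$. With $\bar t_i=t_i(\theta)\vee t_i(\theta')$, it follows that
\begin{equation}\label{eq:lip0}
|G_i(\theta,x)-G_i(\theta',x)|\le C\bar t_i^{\,2r}\Big(\max_{j\in N[i]}|\theta_j-\theta_j'|+\frac1d\sum_j\bar t_j^{\,2r}|\theta_j-\theta_j'|\Big).
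\end{equation}
The same bound holds for $\bar G$ and $\nabla u$. For random $\theta$ and $\theta'$, H\"older's inequality with exponents $8,8,4$ gives
\begin{equation}\label{eq:lip}
\|G(\theta,X)-G(\theta',X)\|_2\le C(1+\|\theta\|_p+\|\theta'\|_p)^{4r}\,\|\theta-\theta'\|_4 ,
\end{equation}
and likewise for $\bar G$ and $\nabla u$.

\section{Proofs of the Lemmas}\label{app:lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mom}}]
Fix $\theta$ and $x$. Let $y=\theta-\lambda H_\lambda(\theta,x)$, $\omega_i=\omega(\theta_i)$ and $\mu_i=\mu(\theta_i)$. The number $\lambda\psi_\lambda(\theta_i)$ lies between $0$ and $\theta_i$. So \eqref{eq:growth} gives
\[
|y_i|\le|\theta_i|+e_i,\qquad e_i=\lambda\big(C_1\mu(t_i)-|\psi_\lambda(\theta_i)|\big),\qquad|e_i|\le C\lambda t_i\mu(t_i).
\]
Apply Taylor's formula to $v\mapsto v_+^p$, and use $\lambda\mu\le\sqrt\lambda\le1$. This gives
\[
\omega(y_i)^p\le\omega_i^p+p\,\omega_i^{p-1}e_i+C\lambda^{3/2}t_i^p\mu(t_i).
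\]
Since $\omega_i\le\omega(t_i)$, it follows from \eqref{eq:tame}, \eqref{eq:max} and the choice of $R$ that
\[
\sum_i\omega_i^{p-1}e_i\le\lambda\sum_i\omega_i^{p-1}\mu_i\Big(C_1(\Delta+1)-\frac\eta2|\theta_i|\Big)\le-\frac{\eta\lambda}4\sum_i\omega_i^p\mu_i .
\]
Moreover $|\theta_i|\le2\omega_i$ when $|\theta_i|\ge2R$, so \eqref{eq:max} gives $\sum_it_i^p\mu(t_i)\le Cd+C\sum_i\omega_i^p\mu_i$. If $\lambda_{\max}$ is small, then $\mu_i\ge1$ yields
\[
W(y)\le(1-2c\lambda)W(\theta)+C\lambda^{3/2}.
\]
For the noise, Taylor's formula and Young's inequality give
\[
\E\,\omega\big(y_i+\sqrt{2\lambda/\beta}\,\xi\big)^p\le\omega(y_i)^p+\frac{C\lambda}\beta\big(\omega(y_i)^{p-2}+1\big)\le(1+c\lambda)\,\omega(y_i)^p+\frac{C\lambda}\beta .
\]
Thus $\E W(\theta_{n+1})\le(1-c\lambda)\E W(\theta_n)+C\lambda(\sqrt\lambda+\beta^{-1})$. The claim follows by iteration.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lsi}}]
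The function $u$ is coercive. Let $\theta^*$ be a minimizer. If $v=|\theta^*|_\infty\ge1$, then stationarity in a largest coordinate and \eqref{eq:growth} give $\eta v^{2r+1}\le C_1v^{2r}$. Hence $|\theta^*|_\infty\le R$.

If $d\ge s/\gamma$, let $S_0$ be the deleted set, and call the components of $\Gamma-S_0$ \emph{cells}. Otherwise let $S_0=\emptyset$ and take the whole vertex set as the only cell. In both cases every cell has at most $s/\gamma$ vertices.

For $\theta\in\R^d$, let $\Omega=\{i:|\theta_i|>2R\}$ and $N[\Omega]=\bigcup_{i\in\Omega}N[i]$. For a cell $B$, put $B'=B\setminus N[\Omega]$. Let $\theta^B$ be obtained from $\theta$ by replacing the coordinates in $B'$ with those of $\theta^*$. Let $\hat\theta$ be obtained by doing so in all cells at once.

\emph{Step 1: each cell is nearly optimal.} Let $\theta\sim\nu$ and fix $B$. Condition on $\Omega$ and on the coordinates outside $B'$. The event that $\Omega$ takes a given value is a product set. So the conditional law $\nu'$ of $\theta_{B'}$ has a density proportional to $\rho$ on the cube $[-2R,2R]^{B'}$.

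On this cube $|\partial_iu|\le C$ for $i\in B'$, since no vertex of $N[i]$ lies in $\Omega$. Let $\pi'\propto e^{-\beta u}$ on the cube. By (F3),
\[
\beta^{-1}\mathrm{KL}(\nu'|\pi')\le e^{C\beta s/\gamma}\int\sum_{i\in B'}|\partial_iu+\beta^{-1}\partial_i\log\rho|^2\,\rd\nu' .
\]
On the other hand,
\[
\mathrm{KL}(\nu'|\pi')=\beta\nu'(u)-\Ent(\nu')+\log\int e^{-\beta u}\,\rd\theta_{B'} .
\]
Here $\Ent(\nu')\le|B|\log(4R)$. Integrating over a cube of side $1/\beta$ centred at $\theta^*_{B'}$ shows that the last term is at least $-\beta u(\theta^B)-C|B|\log\beta$. Take expectations and sum over the cells, which are disjoint. We obtain
\begin{equation}\label{eq:local}
\sum_B\E[u(\theta)-u(\theta^B)]\le e^{C\beta s/\gamma}\,\cI(\nu)+Cd\,\frac{\log\beta}\beta .
\end{equation}

\emph{Step 2: from cells to the whole.} We claim that, for every $\theta$,
\begin{equation}\label{eq:global}
u(\theta)-u^*\le\sum_B[u(\theta)-u(\theta^B)]+Cd\,(\gamma+W(\theta)).
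\end{equation}
The vectors $\hat\theta$ and $\theta^*$ differ only on $S_0\cup N[\Omega]$, and $|\hat\theta_i|\le2R$ outside $\Omega$. Therefore
\begin{equation}\label{eq:bdry}
\sum_a|g_a(\hat\theta,x)-g_a(\theta^*,x)|+|\cR(\hat\theta)-\cR(\theta^*)|\le C|S_0|+C\sum_{i\in\Omega}|\theta_i|^{2r+2}\le Cd\,(\gamma+W(\theta)).
\end{equation}
If $d<s/\gamma$, then $\theta^B=\hat\theta$ for the only cell, and \eqref{eq:global} follows because $\Lambda$ is Lipschitz.

Now let $d\ge s/\gamma$ and fix $x$. Put $U=F(\cdot,x)+\cR$ and
\[
\bar U(\theta')=\sum_a\ip{\nabla\Lambda(m(\theta,x),x)}{g_a(\theta',x)}+\cR(\theta').
\]
Convexity of $\Lambda$ gives $U(\theta)-U(\theta^*)\le\bar U(\theta)-\bar U(\theta^*)$. No clique meets two cells, so
\[
\bar U(\theta)-\bar U(\theta^*)=\sum_B[\bar U(\theta)-\bar U(\theta^B)]+\bar U(\hat\theta)-\bar U(\theta^*).
\]
The last difference is controlled by \eqref{eq:bdry}. A clique that meets $B'$ avoids $\Omega$, so $|m(\theta^B,x)-m(\theta,x)|\le C|B|/d$. Taylor's formula for $\Lambda$ then gives
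\[
\bar U(\theta)-\bar U(\theta^B)\le U(\theta)-U(\theta^B)+C|B|^2/d .
\]
Since $\sum_B|B|^2/d\le s\le\gamma d$, averaging over $x$ proves \eqref{eq:global}.

\emph{Step 3: the entropy.} By (F1) and $\log v\le v$,
\[
-\Ent(\nu)\le d\log\beta+\frac{J(\nu)}{2\beta^2}\le d\log\beta+\cI(\nu)+\nu(|\nabla u|^2).
\]
Also $|\nabla u|^2\le Cd(1+W)$. Divide by $\beta$ and combine with \eqref{eq:local} and \eqref{eq:global}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
By Lemma~\ref{lem:mom} and the choice of $n_0$, we have $\E W(\theta_n)\le C(\sqrt\lambda+\beta^{-1})$ and $\|\theta_n\|_p\le C$. We omit the argument $X_{n+1}$.

(i) By \eqref{eq:growth}, $|D_i|\le C\varrho^{2r}\le C\lambda^{-1/2}$. By \eqref{eq:tame}, $\lambda|H_{\lambda,i}(\theta)|\le\sqrt\lambda(2+|\theta_i|)$. Hence $\|\Theta_t-\theta_n\|_p\le C\sqrt\lambda$. This gives the first bound, since $\omega$ is $1$-Lipschitz. For the second, write
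\begin{align*}
\widehat H-\nabla u(\Theta_t)={}&[H_\lambda-G-\nabla\cR](\theta_n)+[G(\theta_n)-G(T\theta_n)]\\
&-[\bar G(\theta_n)-\bar G(T\theta_n)]+[\nabla u(\theta_n)-\nabla u(\Theta_t)].
\end{align*}
By \eqref{eq:cons}, \eqref{eq:inexact} and \eqref{eq:growth}, the $i$-th coordinate of the first bracket has modulus at most $C\sqrt\lambda\,t_i^{4r+1}$. Next,
\[
|v-T(v)|\le|v|\mathbf 1_{\{|v|>\varrho\}}\le\lambda^{1/4}|v|^{4r+5},
\]
so $\|\theta_n-T\theta_n\|_4\le C\lambda^{1/4}$, because $p=4(4r+5)$. Now \eqref{eq:lip} gives $\|\widehat H-\nabla u(\Theta_t)\|_2\le C\lambda^{1/4}$.

(ii) For every $\theta$, both $D(\theta,X)$ and its Jacobian $\nabla D(\theta,X)$ have mean zero. Since $\theta_n$ is independent of $X_{n+1}$, we have $\E\ip{\nabla u(\theta_n)}{D(\theta_n)}=0$. Also $\|D(\theta_n)\|_4\le C$ by \eqref{eq:growth}. Taylor's formula and \eqref{eq:lip} give
\[
\E u(\Theta_0)\le\E u(\theta_n)+Cd\lambda^2 .
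\]
By \eqref{eq:lip0}, $\lambda\|\nabla D\|\le C\lambda\varrho^{4r}\le C\lambda^{3/4}\le1/2$ for small $\lambda_{\max}$. Given $\cG$, the map $\theta\mapsto\theta-\lambda D(\theta)$ is therefore a fixed $C^1$ diffeomorphism. For a matrix with $\|A\|\le1/2$, the power series of the logarithm gives $\log\det(I-A)\ge-\operatorname{tr}A-d\|A\|^2$. By a change of variables,
\[
\E\,\Ent(\nu_0)-\E\,\Ent(\mathcal L(\theta_n\mid\cG))=\E\log\det(I-\lambda\nabla D(\theta_n))\ge-Cd\lambda^{3/2},
\]
because the trace has mean zero. These entropies are integrable by (F1), as $n\ge1$. This proves (ii).

(iii) Work conditionally on $\cG$. The pair $(\Theta_0,\widehat H)$ has finite $p$-th moments and is independent of $\xi_{n+1}$. Let $\rho_t$ be the density of $\nu_t$. For $t>0$, differentiating the Gaussian kernel gives
\[
\E[\xi_{n+1}\mid\Theta_t]=-\sqrt{2t/\beta}\;\nabla\log\rho_t(\Theta_t).
\]
Hence $\rho_t$ solves the continuity equation with velocity
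\[
v_t(\Theta_t)=\E[\dot\Theta_t\mid\Theta_t]=-\E[\widehat H\mid\Theta_t]-\beta^{-1}\nabla\log\rho_t(\Theta_t).
\]
By (F1), $J(\nu_t)\le\beta d/(2t)$. So (F2) applies on compact subintervals of $(0,\lambda]$, while $\nu_t(u)$ may be differentiated directly. We get
\[
\frac\rd{\rd t}\cF(\nu_t)=-\cI(\nu_t)+\E\ip{(\nabla u+\beta^{-1}\nabla\log\rho_t)(\Theta_t)}{\nabla u(\Theta_t)-\widehat H}.
\]
Young's inequality gives the stated bound.

As $t\downarrow0$, $\nu_t(u)\to\nu_0(u)$ by dominated convergence. Let $\nu'_t$ be the law of $\Theta_0+\sqrt{2t/\beta}\,\xi_{n+1}$. By (F1) and (F2),
\[
\Ent(\nu_0)\le\Ent(\nu_t')\le\Ent(\nu_t)+\sqrt{\beta d/(2t)}\;t\,(\E|\widehat H|^2)^{1/2}.
\]
The last term tends to zero, so $\limsup_{t\downarrow0}\cF(\nu_t)\le\cF(\nu_0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sur}}]
All terms of $u$ are nonnegative, and $u(0,0)\le Cd$. So $u$ is coercive, and any minimizer satisfies $|z^*|\le C$ and
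\[
\theta^*\in\mathcal B:=\{\theta:\ \cR(\theta)\le u(0,0)+2d\}.
\]

We record a uniformity property. Suppose that $d^{-1}\sum_i|\theta_i|^{2r}$ is bounded. By Assumption~\ref{as:deep}, the functions $m_l(\theta,\cdot,x)$ and their first two derivatives are then bounded on bounded sets, uniformly in $d$ and $x$. By induction on $l$, the states $h_l$ are bounded and Lipschitz in $z$ on bounded sets of $z$, with the same uniformity. So are the backpropagated vectors
\[
P_K=\nabla\ell(h_K,x),\qquad P_{l-1}=\big(A_l+B_l\,\partial_hm_l(\theta,h_{l-1},x)\big)^\top P_l .
\]
In terms of these, the chain rule reads
\begin{equation}\label{eq:back}
\partial_{\theta_i}F=\sum_{a:\,i\in S_a}\Big(\partial_if_a(\theta,h_0,x)+\sum_{l=1}^K\ip{B_l^\top P_l}{\partial_ig_{l,a}(\theta,h_{l-1},x)}\Big).
\end{equation}

Let $h_l^*(x)$ be the states at $(z^*,\theta^*)$, and define the residuals
\[
e_l(\theta,x)=m_l(\theta,h^*_{l-1}(x),x)-m_l(\theta^*,h^*_{l-1}(x),x).
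\]
For $\theta\in\mathcal B$, the states at $(z^*,\theta)$ satisfy $h_0=h_0^*$ and $|h_l-h_l^*|\le C|h_{l-1}-h^*_{l-1}|+C|e_l|$. Hence there is a constant $C_2$ such that
\begin{equation}\label{eq:pen}
|\ell(h_K,x)-\ell(h_K^*,x)|\le C_2\sum_{l=1}^K|e_l(\theta,x)|,\qquad\theta\in\mathcal B .
\end{equation}
Define
\[
\Psi(v)=\Big(C_2^2|v|^2+\frac{\delta^2}{16(K+1)^2}\Big)^{1/2},\qquad
F^\circ(\theta,x)=\sum_af_a(\theta,h_0^*,x)+d\sum_{l=1}^K\Psi(e_l(\theta,x)).
\]
The function $\Psi$ is convex, with $|\nabla\Psi|\le C$ and $\|\nabla^2\Psi\|\le C/\delta$. So $F^\circ$ satisfies Assumption~\ref{as:pool} with $L$ replaced by $C/\delta$. Its feature $g_a$ is the vector formed by $f_a(\theta,h_0^*,x)$ and the $g_{l,a}(\theta,h^*_{l-1}(x),x)$.

(i) Let $u^\circ(\theta)\le\min u^\circ+\delta d/4$. Since $K\Psi(0)\le\delta/4$, we have
\[
\cR(\theta)\le u^\circ(\theta)\le u^\circ(\theta^*)+d\le u^*+2d .
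\]
Thus $\theta\in\mathcal B$, and \eqref{eq:pen} gives
\[
u(z^*,\theta)-u^*\le u^\circ(\theta)-u^\circ(\theta^*)+K\Psi(0)\,d\le\delta d/2 .
\]

(ii) If $K=0$, take $\zeta=z^*$. Otherwise put $P=\nabla\ell(y(x),x)$, so that $|P|\ge1/L$. Let $\zeta(\theta,x)$ have the components
\[
c_0=h_0^*,\qquad B_l=\frac{P\,\nabla\Psi(e_l(\theta,x))^\top}{|P|^2},\qquad A_l=I-B_l\,\partial_hm_l(\theta,h^*_{l-1}(x),x).
\]
Choose $c_1,\dots,c_K$ successively so that $h_l=h_l^*(x)$ for $l<K$ and $h_K=y(x)$. At this value of $z$ we have $P_l=P$ for all $l$, and $B_l^\top P_l=\nabla\Psi(e_l(\theta,x))$. So \eqref{eq:back} equals $\partial_iF^\circ(\theta,x)$.

(iii) If $V(0,\theta)\le V_2$, then $d^{-1}\sum_i|\theta_i|^{2r}\le1+V_2$, and the uniformity property applies. It shows that all components of $\zeta(\theta,x)$ are bounded. Together with \eqref{eq:back}, part (ii) and the bounds on the mixed derivatives of $f_a$ and $g_{l,a}$, it gives the first estimate. It also shows that $u(\cdot,\theta)/d$ is Lipschitz on bounded sets, uniformly in $d$, which is the second estimate.
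\end{proof}

\end{document}
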